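# Linear Smooth ECE: Closing the Quadratic Gap via Kernels with a Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

The SmoothECE of Błasiok and Nakkiran is a calibration measure that can be read from a kernel-smoothed reliability diagram. It determines the distance to calibration only up to a quadratic gap. We show that this gap is a property of the kernel. With a one-sided exponential kernel of any bandwidth $\sigma$, the smoothed ECE lies between $\frac{1}{1+2\sigma}$ and $1+\frac2\sigma$ times the distance to calibration. The same constants hold for the logit metric. A self-tuned bandwidth that vanishes with the calibration error loses only a logarithmic factor.

We then determine all the convolution kernels that give a constant-factor approximation: they are exactly the densities of bounded variation that have a jump. We also characterize the kernels that work for the logit metric, and none of them is symmetric. Finally, the best approximation factor for smoothing over windows of width $L\to0$ is $(2+o(1))/L$, even if the kernel may depend on the distribution.

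## 1 Introduction

A predictor is calibrated when its outputs can be taken at face value: of the patients assigned a risk of 20%, one in five should fall ill. In evaluating a predictor we want a number that says how badly this fails, and a picture that says where. Błasiok, Gopalan, Hu and Nakkiran [BGHN23a] proposed judging the number by how well it approximates the *(lower) distance to calibration*, which we write $\mathrm{dCE}$. They call a measure *consistent* if it is bounded above and below by powers of this distance.

**Reliability Diagrams.** Let $\mathcal D$ be the joint distribution of a prediction $f\in[0,1]$ and an outcome $y\in\{0,1\}$. The usual picture is a regression of $y$ on $f$, called a reliability diagram. Błasiok and Nakkiran [BN24] regress with a reflected Gaussian kernel and choose its bandwidth by a fixed-point rule. Their main theorem is that the resulting measure satisfies
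$$\tfrac12\,\mathrm{dCE}(\mathcal D)\le \mathrm{smECE}_*(\mathcal D)\le 2\sqrt{\mathrm{dCE}(\mathcal D)}.\tag{1}$$
A reported value of $0.02$ thus places the distance anywhere between $0.0001$ and $0.04$.

We ask when kernel smoothing can do better. Call a measure $M$ *linearly consistent* if there are $c,C>0$ with $c\cdot\mathrm{dCE}\le M\le C\cdot\mathrm{dCE}$ on all distributions. The least possible ratio $C/c$ is its *distortion*.

### 1.1 Overview of Method

We keep the construction of [BN24] and replace the Gaussian by
$$K_\sigma(t):=\sigma^{-1}e^{-t/\sigma}\,\mathbf 1\{t\ge0\}.$$
On a sample, this takes an exponential moving average of the residuals $y_i-f_i$, ordered by prediction. We call the resulting measure $\mathrm{expECE}_\sigma$.

The square root in (1) comes from the inequality $\mathrm{dCE}\lesssim\mathrm{smECE}_\sigma+\sigma$. Its additive term pays for the fine oscillations that a Gaussian erases. The exponential kernel has a jump, and satisfies $K_\sigma+\sigma K_\sigma'=\delta_0$. Smoothing with it can therefore be undone with one derivative, which is just what a Lipschitz test function provides. As a result the additive term disappears.

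### 1.2 Extensions to General Metrics

Other metrics on predictions arise from proper losses. For example, cross-entropy leads to the logit metric [BGHN23b]. Let $J$ be an interval with $(0,1)\subseteq J\subseteq[0,1]$. Call a continuous $h:J\to\mathbb R$ *admissible* if $h(v)-h(u)\ge v-u$ whenever $u<v$. Up to scaling, this is the condition in the duality theorem of [BN24]. The identity on $[0,1]$ and the logit on $(0,1)$ are both admissible.

**Definition 1** (Distance to calibration). For $\mathcal D$ on $J\times\{0,1\}$, let $\mathrm{dCE}_h(\mathcal D)$ be the infimum of
$$\mathbb E\big[\,|h(f)-h(f')|+|y-y'|\,\big]$$
over couplings of $(f,y)\sim\mathcal D$ with a pair $(f',y')\in J\times\{0,1\}$ satisfying $\mathbb E[y'\mid f']=f'$. We omit $h$ when it is the identity.

The definition in [BGHN23a], used in (1), also requires $y'=y$. For the identity this gives the same value [GSTT26], since one may replace $(f',y')$ by $(\mathbb E[y\mid f'],y)$ at no extra cost.

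### 1.3 Summary of Our Contributions

1. **Linear consistency.** For every $\sigma>0$ we prove (Theorem 4)
$$\frac{\mathrm{dCE}}{1+2\sigma}\le\mathrm{expECE}_\sigma\le\Big(1+\frac2\sigma\Big)\mathrm{dCE}.$$
A fixed-point rule with vanishing bandwidth replaces the square root in (1) by $O(\mathrm{dCE}\cdot\log(e/\mathrm{dCE}))$ (Corollary 8).

2. **All linearly consistent kernels.** A convolution kernel is linearly consistent if and only if it has bounded variation and a jump (Theorem 11). Sufficiency is our main technical result.

3. **The price of resolution.** The optimal distortion for windows of width $L$ is $(2+o(1))/L$, among all kernels, including those chosen with knowledge of $\mathcal D$ (Theorem 13).

4. **General metrics.** The same bounds hold for every admissible $h$, which removes the quadratic gap from the general-metric theorem of [BN24] for these metrics (Theorem 15). We characterize the convolution kernels with this property (Theorem 16).

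**Organization.** Section 2 reviews earlier work. Section 3 defines the measure and establishes its properties. Section 4 shows which of our design choices are forced, and Section 5 treats general metrics. Deferred proofs are in Appendix A.

## 2 Related Works

**Smoothed Calibration Errors.** The closest work is [BN24], from which we take the functional $\mathrm{smECE}_K$, the fixed-point idea, and the arguments for our upper bound and sampling bound. Chidambaram et al. [CLMR24] smooth in logit space. Noise is also added to predictions to obtain guarantees for decision makers [HWY25, GSTT26], with errors of the form $\sigma+\mathrm{dCE}/\sigma$. The soft-binned measure of [BHNU26] is quadratically related to $\mathrm{dCE}$ in both directions.

**Constant-Factor Approximations.** Linearly consistent measures are known. The weak calibration error of [KF08], a supremum over Lipschitz functions, lies between $\frac12\mathrm{dCE}$ and $2\,\mathrm{dCE}$ [BGHN23a]. Hartline, Hu and Wu [HHW25] showed that the ECE of two bins, averaged over a uniformly random boundary, lies between $\frac13\mathrm{dCE}$ and $3\,\mathrm{dCE}$.

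The latter measure, $\ell_1$-ATB, can be rewritten as $\mathrm{smECE}_K$ for the uniform kernel of width one. So their theorem is one instance of our Theorem 11, and our constants at $\sigma=1$ equal theirs. To our knowledge, the following are new: a lower constant tending to one as the bandwidth shrinks, the optimal distortion at small widths, a linearly consistent kernel for the logit metric (where uniform kernels fail), and both characterizations.

**Quadratic Barriers.** The *true* and *upper* distances to calibration cannot be estimated beyond a quadratic gap from boundedly many prediction–outcome pairs [BGHN23a, GSTT26]. Our results, like (1), concern the lower distance.

**Analytic Tools.** Inverting exponential noise by one derivative is classical in deconvolution [J98]. Approximating transport distances by summing over smoothing scales, as in Proposition 14, is also a known idea [LC16]. Theorem 11(a) is in the spirit of Kalton's work on the atomic parts of operators on $L^1$ [K78]. The proof of Lemma 12 combines passing to high powers, as in the Singer–Wermer theorem [SW55], with polynomial extrapolation, as in proofs of the Logvinenko–Sereda theorem [K01]. Theorem 16 relies on a theorem of Host and Parreau [HP78].

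## 3 Exponential ECE

### 3.1 Defining $\mathrm{expECE}_\sigma$ at scale $\sigma$

The *residual measure* of $\mathcal D$ is the signed measure $\nu(A):=\mathbb E[(y-f)\mathbf 1\{f\in A\}]$. A *kernel* is a jointly measurable family of probability densities $K(\cdot,f)$. Following [BN24], put
$$\mathrm{smECE}_K(\mathcal D):=\int\big|\mathbb E\,K(t,f)(y-f)\big|\,dt .$$
A probability density $K$ on $\mathbb R$ defines the *convolution kernel* $K(t-f)$, for which $\mathrm{smECE}_K=\|K*\nu\|_1$. Our measure is
$$\mathrm{expECE}_\sigma(\mathcal D):=\|K_\sigma*\nu\|_1\in[0,1].$$
The integral is over all of $\mathbb R$, with no reflection. We reserve $\mathrm{smECE}_\sigma$ for the reflected Gaussian kernel of [BN24].

### 3.2 Defining $\mathrm{expECE}_\psi$: Choice of scale

Any fixed $\sigma$ will give a linearly consistent measure. One may nevertheless want the diagram to become finer as the predictor improves.

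**Lemma 2.** For every finite signed measure $\nu$, the function $\sigma\mapsto\|K_\sigma*\nu\|_1$ is continuous and non-increasing.

*Proof.* The map $\sigma\mapsto K_\sigma$ is continuous in $L^1$. For $\tau\ge\sigma$, comparing Fourier transforms gives
$$K_\tau=K_\sigma*\big(\tfrac\sigma\tau\delta_0+(1-\tfrac\sigma\tau)K_\tau\big).$$
Convolution with a probability measure does not increase the $L^1$ norm. ∎

**Definition 3.** For an increasing homeomorphism $\psi$ of $(0,1]$, let
$$\mathrm{expECE}_\psi(\mathcal D):=\sup_{0<\sigma\le1}\min\{\mathrm{expECE}_\sigma(\mathcal D),\psi(\sigma)\}.$$

If $\mathrm{expECE}_1(\mathcal D)>0$, the two curves cross at a unique $\sigma^*$, and the value is $\mathrm{expECE}_{\sigma^*}=\psi(\sigma^*)$. The rule of [BN24] corresponds to $\psi(\sigma)=\sigma$.

### 3.3 $\mathrm{expECE}_\sigma$ is linearly consistent

**Theorem 4.** For every $\mathcal D$ and every $\sigma>0$,
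$$\frac{\mathrm{dCE}(\mathcal D)}{1+2\sigma}\le\mathrm{expECE}_\sigma(\mathcal D)\le\Big(1+\frac2\sigma\Big)\mathrm{dCE}(\mathcal D).$$

We use the duality of [BGHN23a], keeping track of the supremum norm and the Lipschitz constant separately. The proof is in Appendix A.1.

**Lemma 5.** Let $\mathcal L_\Lambda$ be the set of $\Lambda$-Lipschitz functions $\mathbb R\to[-1,1]$.

(a) $\mathrm{dCE}(\mathcal D)\le\sup_{w\in\mathcal L_2}\int w\,d\nu$.

(b) For $w\in\mathcal L_\Lambda$ we have $|\int w\,d\nu|\le(1+\Lambda)\,\mathrm{dCE}(\mathcal D)$.

The theorem splits into two inequalities. The first is where the jump is used.

**Lemma 6.** $\mathrm{dCE}(\mathcal D)\le(1+2\sigma)\,\mathrm{expECE}_\sigma(\mathcal D)$.

*Proof.* Let $w\in\mathcal L_2$ and $g:=w-\sigma w'$, so that $|g|\le1+2\sigma$ almost everywhere. For every $s$,
$$\int g(t)K_\sigma(t-s)\,dt=-\int_s^\infty\frac{d}{dt}\Big(w(t)e^{-(t-s)/\sigma}\Big)dt=w(s).$$
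Hence $\int w\,d\nu=\int g\cdot(K_\sigma*\nu)\,dt\le(1+2\sigma)\|K_\sigma*\nu\|_1$. Apply Lemma 5(a). ∎

A density $K$ has *bounded variation* if its distributional derivative $K'$ is a finite measure. We write $\|K'\|$ for its total variation norm. A *jump* of $K$ is an atom of $K'$.

**Lemma 7.** If $K$ has bounded variation, then $\mathrm{smECE}_K(\mathcal D)\le(1+\|K'\|)\,\mathrm{dCE}(\mathcal D)$.

*Proof.* Put $g:=\operatorname{sign}(K*\nu)$ and $w(s):=\int g(t)K(t-s)\,dt$, so that $\mathrm{smECE}_K=\int w\,d\nu$. Since $\|K(\cdot-u)-K(\cdot-v)\|_1\le\|K'\|\,|u-v|$, we have $w\in\mathcal L_{\|K'\|}$. Apply Lemma 5(b). ∎

As $\|K_\sigma'\|=2/\sigma$, the two lemmas prove Theorem 4.

**Corollary 8.** Let $d:=\mathrm{dCE}(\mathcal D)>0$. For every $\psi$ we have $\mathrm{expECE}_\psi\ge d/(1+2\sigma^*)\ge d/3$, and $\sigma^*\to0$ as $d\to0$. Moreover:

- For $\psi(\sigma)=\sigma^k$, we have $\sigma^*\le(3d)^{1/(k+1)}$ and $\mathrm{expECE}_\psi\le(3d)^{k/(k+1)}$.
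- For $\psi(\sigma)=e^{1-1/\sigma}$, we have $\mathrm{expECE}_\psi\le3d\ln(3e/d)$, and $\sigma^*=O(1/\ln(1/d))$ as $d\to0$.

*Proof.* Theorem 4 gives the lower bound, and also $\sigma^*\psi(\sigma^*)\le3d$. This implies $\sigma^*\to0$ and the first item. For the second, $1/\sigma^*=\ln(e/\psi(\sigma^*))\le\ln(3e/d)$ gives the bound on the value. Since $\psi(\sigma)\le\sigma$, we also have $\psi(\sigma^*)\le\sqrt{3d}$, which gives the bound on $\sigma^*$. ∎

### 3.4 Sample Efficiency

Let $\hat{\mathcal D}$ be the empirical distribution of $n$ independent samples from $\mathcal D$.

**Theorem 9.** Let $\sigma_0,\varepsilon\in(0,1]$ and $n\ge36/(\sigma_0\varepsilon^2)$. With probability at least $2/3$,
$$|\mathrm{expECE}_\sigma(\hat{\mathcal D})-\mathrm{expECE}_\sigma(\mathcal D)|\le\varepsilon\quad\text{for all }\sigma\ge\sigma_0 .$$
If $\sigma_0=\psi^{-1}(\varepsilon)$, then on this event $|\mathrm{expECE}_\psi(\hat{\mathcal D})-\mathrm{expECE}_\psi(\mathcal D)|\le\varepsilon$.

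The proof is in Appendix A.2. A fixed bandwidth needs $O(\varepsilon^{-2})$ samples, and the rule $\psi(\sigma)=e^{1-1/\sigma}$ needs $O(\varepsilon^{-2}\log(1/\varepsilon))$. The bound of [BN24] for resolving values of $\mathrm{smECE}_*$ of order $\varepsilon$ is $O(\varepsilon^{-3})$.

### 3.5 Runtime

Sort the sample so that $f_1\le\dots\le f_n$, and set $a_0=0$, $f_0=0$, $f_{n+1}=\infty$. The smoothed residual is a single exponential between consecutive predictions. Therefore
$$a_i=a_{i-1}e^{-(f_i-f_{i-1})/\sigma}+\frac{y_i-f_i}{n},\qquad \mathrm{expECE}_\sigma(\hat{\mathcal D})=\sum_{i=1}^n|a_i|\big(1-e^{-(f_{i+1}-f_i)/\sigma}\big).$$
This is exact and takes $O(n)$ operations after sorting. By Lemma 2, $\sigma^*$ can be found by bisection.

## 4 Discussion: Design Choices

### 4.1 The diagram

A one-sided kernel shifts predictions to the right, possibly past $1$. We compensate by plotting the average outcome against the *average prediction*, as binned diagrams often do. Let $\tilde f:=f+\eta$ with $\eta\sim K_\sigma$ independent, and let $\hat\delta(t):=\mathbb E K_\sigma(t-f)$ be its density. Where $\hat\delta(t)>0$, put
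$$\hat f(t):=\frac{\mathbb E[K_\sigma(t-f)f]}{\hat\delta(t)},\qquad\hat y(t):=\frac{\mathbb E[K_\sigma(t-f)y]}{\hat\delta(t)}.$$
The diagram is the curve $t\mapsto(\hat f(t),\hat y(t))$, which stays in $[0,1]^2$. It encodes the measure exactly, whereas the diagram of [BN24] does so up to an additive $0.8\sigma$.

**Claim 10.** The curve is the graph of a function, namely the calibration function of the randomized predictor $\hat f(\tilde f)$, and
$$\mathrm{expECE}_\sigma(\mathcal D)=\int|\hat y-\hat f|\,\hat\delta\,dt=\mathrm{ECE}\big(\hat f(\tilde f),y\big).$$
The predictor $\hat y(\tilde f)$ is perfectly calibrated, and $\mathbb E|\hat y(\tilde f)-f|\le\mathrm{expECE}_\sigma(\mathcal D)+2\sigma$.

(Proof in Appendix A.3.)

### 4.2 The jump

**Theorem 11.**

(a) Let $K(\cdot,f)$ be a kernel on any $\sigma$-finite measure space. If $f\mapsto K(t,f)$ is continuous for almost every $t$, then $\mathrm{smECE}_K$ is not linearly consistent.

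(b) For a convolution kernel $K$, the measure $\mathrm{smECE}_K$ is linearly consistent if and only if $K$ has bounded variation and at least one jump.

Thus Gaussian, Laplace, triangular and Epanechnikov kernels fail at every fixed bandwidth, while uniform kernels and truncated Gaussians succeed. No assumption is made on the tails of $K$ or on the zeros of its Fourier transform. Sufficiency rests on the following lemma.

**Lemma 12.** Let $\mu$ be a finite complex measure on $\mathbb R$ with an atom. There is $c>0$ such that $\|\mu*F\|_1\ge c\|F\|_1$ for every $F\in L^1(\mathbb R)$ vanishing outside $[0,1]$.

The proofs are in Appendices A.4 and A.5. Appendix A.4 also shows that the uniform kernel of width two gives $\frac12\mathrm{dCE}\le\mathrm{smECE}_K\le2\,\mathrm{dCE}$. This closed-form measure has distortion at most $4$, compared with the bound of $9$ in [HHW25].

### 4.3 The factor $1/\sigma$

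A *smoothing rule* assigns to each $\mathcal D$ a kernel $K^{\mathcal D}$ on $\mathbb R$ and reports $\mathrm{smECE}_{K^{\mathcal D}}(\mathcal D)$. It has *width* $L$ if, for each $\mathcal D$, there is an $a$ such that every $K^{\mathcal D}(\cdot,f)$ is supported in $[f+a,f+a+L]$. The *displacement* of a kernel is $\sup_f\int|t-f|K(t,f)\,dt$. For $K_\sigma$ it equals $\sigma$.

**Theorem 13.**

(a) Let $0<L\le1$. Every smoothing rule of width $L$ has distortion at least $2/L-1$. A truncated exponential kernel of width $L$ has distortion at most $2/L+13/\sqrt L$.

(b) Let $0<s\le\frac14$ and $0<\varepsilon\le16s^2$. There is a $\mathcal D$ with $\mathrm{dCE}(\mathcal D)=\varepsilon$ such that $\mathrm{smECE}_K(\mathcal D)\ge\varepsilon/(8s)$ for every kernel of displacement at most $s$.

(Proof in Appendix A.6.) By (b), a rule whose displacement vanishes with $\mathrm{dCE}$ cannot be linearly consistent. The upper bounds of Corollary 8, for $k\ge1$ and for the logarithmic rule, are optimal up to constants given the stated bounds on $\sigma^*$. Taking $s=2\sqrt\varepsilon$ shows that the square root in (1) is attained, so improving that exponent requires changing the measure.

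### 4.4 Keeping the Gaussian

Most of the gap can be closed with the original kernel, by averaging over bandwidths instead of solving for a fixed point.

**Proposition 14.** If $d:=\mathrm{dCE}(\mathcal D)>0$, then
$$\frac d5\le\int_0^1\mathrm{smECE}_\sigma(\mathcal D)\,d\sigma\le d\Big(2+\ln\frac1d\Big).$$

(Proof in Appendix A.7.) No fixed average over bandwidths is linearly consistent. This follows from Theorem 11(a), applied to the kernel whose output is the pair $(\sigma,t)$.

## 5 General Metrics

For admissible $h$, put $\nu_h(A):=\mathbb E[(y-f)\mathbf 1\{h(f)\in A\}]$. Define $\mathrm{smECE}_{K,h}:=\|K*\nu_h\|_1$ and $\mathrm{expECE}_{\sigma,h}:=\|K_\sigma*\nu_h\|_1$. The Gaussian fixed point of [BN24] lies between $\mathrm{dCE}_h$ and $\sqrt{\mathrm{dCE}_h}$, up to constants.

### 5.1 Generalized exponential ECE

**Theorem 15.** For every admissible $h$, every $\mathcal D$ on $J\times\{0,1\}$ and every $\sigma>0$,
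$$\frac{\mathrm{dCE}_h}{1+2\sigma}\le\mathrm{expECE}_{\sigma,h}\le\Big(1+\frac2\sigma\Big)\mathrm{dCE}_h .$$
If $\sigma\le1$, then also $\frac13\mathrm{dCE}_{h/\sigma}\le\mathrm{expECE}_{\sigma,h}\le3\,\mathrm{dCE}_{h/\sigma}$.

*Proof.* Appendix A.1 proves Lemma 5 for $\mathrm{dCE}_h$ and $\nu_h$. Lemmas 6 and 7 use nothing else about $\nu$, so the first statement follows. For the second, $h/\sigma$ is admissible, and a change of variables gives $\mathrm{expECE}_{\sigma,h}=\mathrm{expECE}_{1,h/\sigma}$. ∎

So even a very fine diagram measures a distance to calibration within a factor of three. It is the distance in which moving a prediction by $\sigma$ costs as much as flipping a label.

### 5.2 Which kernels work for the logit metric

**Theorem 16.** For a probability density $K$ on $\mathbb R$, the following are equivalent.

1. $\mathrm{smECE}_{K,h}$ is within constant factors of $\mathrm{dCE}_h$ for $h=\mathrm{logit}$.
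2. The same holds for all admissible $h$, with constants independent of $h$.
3. $K$ has bounded variation, and $K+K'$ is invertible in the convolution algebra of finite measures on $\mathbb R$.

No symmetric density satisfies these conditions.

(Proof in Appendix A.8.) Since $K=K_1*(K+K')$, every such kernel is the exponential kernel convolved with an invertible measure.

## 6 Conclusion

A kernel-smoothed reliability diagram can encode the distance to calibration up to a constant factor. For convolution kernels this happens exactly when the kernel has bounded variation and a jump, and the best factor at width $L$ is asymptotically $2/L$.

One feature of [BN24] is necessarily lost. There, a calibrated post-processing lies within a constant multiple of the reported error. Claim 10 gives this for $\psi(\sigma)=\sigma$, but no linearly consistent measure can have it, because of the quadratic gap between the lower and upper distances [BGHN23a]. We have not evaluated the new diagrams empirically.

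## A Appendix

### A.1 Proof of Lemma 5

We prove the lemma for any admissible $h$, following [GH25, GSTT26]. Give $J\times\{0,1\}$ the metric of Definition 1.

(a) Let $y^\circ\sim\mathrm{Bernoulli}(f)$, so that $(f,y^\circ)$ is perfectly calibrated. By Kantorovich–Rubinstein duality [V03, Theorem 1.14], the optimal transport cost between the laws of $(f,y)$ and $(f,y^\circ)$ is the supremum, over bounded $1$-Lipschitz $H$, of
$$\mathbb E[H(f,y)-H(f,y^\circ)]=\mathbb E\big[(y-f)(H(f,1)-H(f,0))\big].$$
As a function of $h(f)$, the difference $H(f,1)-H(f,0)$ is $2$-Lipschitz and bounded by $1$ in absolute value. It extends from the interval $h(J)$ to an element of $\mathcal L_2$.

(b) Let $\phi(f,y):=(y-f)w(h(f))$. Then
$$|\phi(f,y)-\phi(f',y')|\le|y-y'|+|f-f'|+\Lambda|h(f)-h(f')|.$$
By admissibility, $\phi$ is $(1+\Lambda)$-Lipschitz. It has mean zero under every perfectly calibrated distribution, and the claim follows. ∎

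### A.2 Proof of Theorem 9

Let $\hat\nu$ be the empirical residual measure. Bounding the variance at each $t$ gives
$$\mathbb E\|K_{\sigma_0}*(\hat\nu-\nu)\|_1\le n^{-1/2}\int_0^\infty\big(\mathbb EK_{\sigma_0}(t-f)^2\big)^{1/2}dt .$$
By Cauchy–Schwarz, the integral over $[0,1]$ is at most $\|K_{\sigma_0}\|_2=(2\sigma_0)^{-1/2}$. For $t>1$ we have $K_{\sigma_0}(t-f)\le K_{\sigma_0}(t-1)$, so the rest of the integral is at most $1$. The expectation is thus at most $2(n\sigma_0)^{-1/2}\le\varepsilon/3$. Markov's inequality and Lemma 2, applied to $\hat\nu-\nu$, give the first claim.

In Definition 3, each term with $\sigma\ge\sigma_0$ then changes by at most $\varepsilon$. If $\sigma_0=\psi^{-1}(\varepsilon)$, each term with $\sigma<\sigma_0$ lies in $[0,\varepsilon]$ for both distributions. ∎

### A.3 Proof of Claim 10

The values $\hat f(t)$ and $\hat y(t)$ are averages of $f$ and $y$ with weights $e^{f/\sigma}\mathbf 1\{f\le t\}$. Let $s<t$ with $\hat\delta(s)>0$. If $\Pr[s<f\le t]=0$, both averages are the same at $s$ and $t$. Otherwise $\hat f(t)>\hat f(s)$, because $\hat f(s)\le s$ and every newly included prediction exceeds $s$.

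So $\hat f$ is non-decreasing, and $\hat y=\hat\mu\circ\hat f$ for a measurable $\hat\mu$. Since $\hat y(\tilde f)=\mathbb E[y\mid\tilde f]$, we obtain $\mathbb E[y\mid\hat f(\tilde f)]=\hat\mu(\hat f(\tilde f))$. Together with $(\hat y-\hat f)\hat\delta=K_\sigma*\nu$, this gives both equalities.

Being a conditional expectation of $y$, the predictor $\hat y(\tilde f)$ is calibrated. Finally, $\hat f(\tilde f)-f=\eta-\mathbb E[\eta\mid\tilde f]$ has $L^1$ norm at most $2\sigma$. ∎

### A.4 Proof of Theorem 11

We start with an observation that is also used in Appendix A.8.

**(R)** *Every nonzero finite signed measure $\nu$ with compact support in $(0,1)$ is a positive multiple of a residual measure.*

Indeed, suppose the support lies in $[\kappa,1-\kappa]$. Draw $f\sim|\nu|/\|\nu\|$ and set $\mathbb E[y\mid f]=f+\kappa\frac{d\nu}{d|\nu|}(f)$. The residual measure is $\kappa\nu/\|\nu\|$.

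Now suppose $c\cdot\mathrm{dCE}\le\mathrm{smECE}_K\le C\cdot\mathrm{dCE}$, and write $N_K(\nu):=\int|\int K(t,f)\,d\nu(f)|\,dt$. Lemma 5(b) and Lemma 6 give
$$\frac c2\sup_{w\in\mathcal L_1}\int w\,d\nu\le N_K(\nu)\le3C\|K_1*\nu\|_1\tag{2}$$
for residual measures. By (R) and homogeneity, (2) holds for all $\nu$ compactly supported in $(0,1)$. In particular,
$$\|K(\cdot,u)-K(\cdot,v)\|_1\le6C|u-v|\qquad(u,v\in(0,1)).\tag{3}$$

**Part (a).** Divide $[\frac14,\frac34]$ into $2^n$ equal cells with endpoints $u_j$, and put $\Delta_j(t):=K(t,u_j)-K(t,u_{j-1})$. As $n$ grows, $\sum_j|\Delta_j(t)|$ increases to a limit $V(t)$. By (3) and monotone convergence, $\int V\le3C$.

For signs $\epsilon_j$, let $\nu:=\sum_j\epsilon_j(\delta_{u_j}-\delta_{u_{j-1}})$. Some $w\in\mathcal L_1$ has slope $\epsilon_j$ on the $j$-th cell for every $j$, and it satisfies $\int w\,d\nu=\frac12$. So $N_K(\nu)\ge c/4$ by (2). Averaging over independent uniform signs gives
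$$\frac c4\le\int\Big(\sum_j\Delta_j(t)^2\Big)^{1/2}dt .$$
The integrand is at most $V(t)$. It is also at most $(V(t)\max_j|\Delta_j(t)|)^{1/2}$, which tends to zero almost everywhere by uniform continuity of $K(t,\cdot)$. This contradicts dominated convergence.

**Part (b), necessity.** By (3), the difference quotients of $K$ are bounded in $L^1$, so $K$ has bounded variation. If it has no jump, it agrees almost everywhere with a continuous function, which (a) excludes.

**Part (b), sufficiency.** Lemma 7 gives the upper bound. For the lower bound, write $S:=\|K*\nu\|_1$ and $m:=\nu([0,1])$. Then $|m|=|\int K*\nu|\le S$.

Let $F(t):=\nu([0,t])$ on $[0,1)$, and $F:=0$ elsewhere. Its distributional derivative is $\nu-m\delta_1$, so
$$\|K'*F\|_1=\|K*(\nu-m\delta_1)\|_1\le2S.$$
Lemma 12, applied to $K'$, gives $\|F\|_1\le2S/c_K$ for some $c_K>0$ depending only on $K$. For $w\in\mathcal L_2$,
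$$\int w\,d\nu=m\,w(1)-\int_0^1w'F\,dt\le(1+4/c_K)\,S .\tag{4}$$
Lemma 5(a) completes the proof. ∎

**The uniform kernel on $[0,2]$.** Here direct integration gives $2S=|m|+\int_0^1(|F|+|m-F|)\,dt$. The equality in (4) can be rewritten as
$$\int w\,d\nu=m\,\frac{w(0)+w(1)}2+\frac12\int_0^1w'\,(m-2F)\,dt,$$
which is at most $2S$ for $w\in\mathcal L_2$. So $\mathrm{dCE}\le2S$. Since $\|K'\|=1$, Lemma 7 gives $S\le2\,\mathrm{dCE}$.

### A.5 Proof of Lemma 12

Translate and scale $\mu$ so that $\|\mu\|=1$ and $a:=\mu(\{0\})\ne0$. Put $\alpha:=|a|/2$. For real $\theta$, let $d\mu_\theta(t):=e^{i\theta t}d\mu(t)$. Powers of measures denote convolution powers.

An average of the modulations $\mu_\theta$ isolates the atom, so they cannot all be nearly nilpotent on $F$. We will show that they would be if $\mu*F$ were small.

**Step 1: isolating the atom.** Draw $\theta_1,\dots,\theta_N$ independently from $\mathcal N(0,R^2)$, and put $\rho:=\frac1N\sum_l\mu_{\theta_l}$. Since $\mathbb E|\frac1N\sum_le^{i\theta_lt}|^2\le N^{-1}+e^{-R^2t^2}$,
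$$\mathbb E\|\rho-a\delta_0\|\le N^{-1/2}+\int_{t\ne0}e^{-R^2t^2/2}\,d|\mu|(t).$$
This tends to zero as $N,R\to\infty$. Fix $N$ and $\theta_1,\dots,\theta_N$ with $\|\rho-a\delta_0\|\le\alpha$. Then $\|\rho*G\|_1\ge\alpha\|G\|_1$ for all $G\in L^1(\mathbb R)$.

We fix further constants, all depending only on $\mu$. Let $\gamma:=\alpha^N/4$. By dominated convergence there is $b>0$ with $\|\mu_\theta-\mu\|\le\gamma$ for $|\theta|\le b$. Let $T:=\max(b,|\theta_1|,\dots,|\theta_N|)$ and $A:=2T/b$, and let $p$ be a positive integer with $2^p\ge A$. Finally, choose an integer $r\ge2$ so large that
$$2(AT)^r/r!\le\tfrac14\alpha^{prN},\tag{5}$$
and put $n:=pr$.

Now let $F$ vanish outside $[0,1]$, with $\|F\|_1=1$, and put $\varepsilon:=\|\mu*F\|_1$. Define
$$\Phi(\theta):=\mu^n*(e^{-i\theta\,\cdot}F)\in L^1(\mathbb R).$$
Multiplying by $e^{i\theta t}$ shows that $\|\Phi(\theta)\|_1=\|\mu_\theta^n*F\|_1$.

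**Step 2: $\Phi$ is large somewhere.** The measure $\rho^{nN}$ is an average of products of $nN$ factors $\mu_{\theta_l}$, each of norm one. In each product some index $l$ occurs at least $n$ times. Since convolution is commutative,
$$\alpha^{nN}\le\|\rho^{nN}*F\|_1\le\max_l\|\mu_{\theta_l}^n*F\|_1\le\sup_{|\theta|\le T}\|\Phi(\theta)\|_1 .\tag{6}$$

**Step 3: $\Phi$ is small near zero.** Let $|\theta|\le b$ and $\beta:=\mu_\theta-\mu$, so that $\|\beta\|\le\gamma\le1$. The identity $\mu_\theta^n=\beta^n+\mu*\sum_{j<n}\mu_\theta^j*\beta^{n-1-j}$ gives
$$\|\Phi(\theta)\|_1\le\gamma^n+n\varepsilon .\tag{7}$$

**Step 4: extrapolation.** Let $P(\theta):=\sum_{j<r}\frac{(-i\theta)^j}{j!}\,\mu^n*(t^jF)$. Because $F$ vanishes outside $[0,1]$, Taylor's theorem gives $\|\Phi(\theta)-P(\theta)\|_1\le T^r/r!$ for real $|\theta|\le T$.

By Chebyshev's inequality for polynomials, a real polynomial of degree at most $r$ that is bounded by $1$ on $[-b,b]$ is bounded by $(2T/b)^r=A^r$ on $[-T,T]$. Apply this to $\operatorname{Re}\ell(P(\theta))$ for each functional $\ell$ of norm one on $L^1$. We get
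$$\sup_{|\theta|\le T}\|P(\theta)\|_1\le A^r\sup_{|\theta|\le b}\|P(\theta)\|_1.$$
Combining this with (6), (7) and $1\le A^r\le2^n$,
$$\alpha^{nN}\le A^r\Big(\gamma^n+n\varepsilon+\frac{T^r}{r!}\Big)+\frac{T^r}{r!}\le(2\gamma)^n+2^nn\varepsilon+\frac{2(AT)^r}{r!}.$$
The first term on the right equals $2^{-n}\alpha^{nN}\le\alpha^{nN}/4$. The last is at most $\alpha^{nN}/4$ by (5). Hence $\varepsilon\ge\alpha^{nN}/(n2^{n+1})$, and this bound does not depend on $F$. ∎

### A.6 Proof of Theorem 13

For $0<x\le b\le1$, let $\mathcal D_{b,x}$ put mass $x$ on $(f,y)=(0,1)$, mass $b-x$ on $(b,1)$, and mass $1-b$ on $(b,0)$. Its residual measure is $x\delta_0-x(1-b)\delta_b$. Moving the first atom to $(b,1)$ calibrates it at cost $xb$. Lemma 5(b) with $w\equiv1$ gives a matching lower bound, so $\mathrm{dCE}(\mathcal D_{b,x})=xb$.

**Part (a), lower bound.** Take $b=L$. The densities $K(\cdot,0)$ and $K(\cdot,L)$ have essentially disjoint supports, so the rule reports $x(2-L)$. Thus $C\ge2/L-1$. On a miscalibrated constant predictor, every kernel reports $|\mathbb E(y-f)|\le\mathrm{dCE}$. Thus $c\le1$.

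**Part (a), upper bound.** Let $q:=e^{-L/\sigma}$ and $K:=K_\sigma\mathbf 1_{[0,L)}/(1-q)$. Then
$$K_\sigma=\sum_{j\ge0}(1-q)q^jK(\cdot-jL).$$
By the triangle inequality and Lemma 6, $\mathrm{smECE}_K\ge\mathrm{expECE}_\sigma\ge\mathrm{dCE}/(1+2\sigma)$. Also $\|K'\|=\frac{2}{\sigma(1-q)}\le\frac2\sigma+\frac2L$, because $1/(1-e^{-z})\le1+1/z$ for $z>0$. With $\sigma=\sqrt L$, Lemma 7 bounds the distortion by
$$(1+2\sqrt L)\Big(1+\frac2{\sqrt L}+\frac2L\Big)=\frac2L+\frac6{\sqrt L}+5+2\sqrt L\le\frac2L+\frac{13}{\sqrt L}.$$

**Part (b).** Take $b=4s$ and $x=\varepsilon/b\le b$. Let $g(t)$ be $1-2t/b$ clipped to $[-1,1]$. It is $(2/b)$-Lipschitz, so $\int g(t)K(t,0)\,dt\ge\frac12$ and $\int g(t)K(t,b)\,dt\le-\frac12$. Testing against $g$ gives $\mathrm{smECE}_K(\mathcal D_{b,x})\ge x/2=\varepsilon/(8s)$. ∎

### A.7 Proof of Proposition 14

Extend functions on $[0,1]$ to even $2$-periodic functions on $\mathbb R$. Let $P_\sigma$ be convolution with the density $\phi_\sigma$ of $\mathcal N(0,\sigma^2)$. By the definition of the reflected kernel,
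$$\mathrm{smECE}_\sigma=\sup_{|g|\le1}\int P_\sigma g\,d\nu,$$
where $g$ ranges over even $2$-periodic functions. This is non-increasing in $\sigma$ by the semigroup property. Let $I:=\int_0^1\mathrm{smECE}_\sigma\,d\sigma$.

Since $\|\phi_\sigma'\|_1=\sqrt{2/\pi}/\sigma$, each $P_\sigma g$ lies in $\mathcal L_{1/\sigma}$. So $\mathrm{smECE}_\sigma\le\min\{1,(1+1/\sigma)d\}$ by Lemma 5(b). Splitting the integral at $\sigma=d\le1$ gives the upper bound.

For the lower bound, take $w\in\mathcal L_2$, restrict it to $[0,1]$ and extend it as above. It remains in $\mathcal L_2$. The heat equation $\partial_\sigma P_\sigma w=\sigma(P_\sigma w)''$ gives
$$w=P_1w-\int_0^1P_{\sigma/\sqrt2}\,g_\sigma\,d\sigma,\qquad g_\sigma:=\sigma\,\phi_{\sigma/\sqrt2}'*w' .$$
Each $g_\sigma$ is even, $2$-periodic and bounded by $4/\sqrt\pi$. Therefore
$$\int w\,d\nu\le\mathrm{smECE}_1+\frac4{\sqrt\pi}\int_0^1\mathrm{smECE}_{\sigma/\sqrt2}\,d\sigma\le\big(1+4\sqrt{2/\pi}\big)I\le5I .$$
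Apply Lemma 5(a). ∎

### A.8 Proof of Theorem 16

We use the following result.

**Theorem** ([HP78]). *Let $\mu$ be a finite measure on a locally compact abelian group. Then $\mu*L^1$ is closed in $L^1$ if and only if $\mu$ is the convolution of an invertible measure and an idempotent measure.*

On $\mathbb R$ the only idempotent measures are $0$ and $\delta_0$, because their Fourier transforms are continuous and $\{0,1\}$-valued.

**(3)⇒(2).** Let $\mu:=K+K'$. Since $K_1+K_1'=\delta_0$, we have $K=\mu*K_1$. Hence
$$\|\mu^{-1}\|^{-1}\,\mathrm{expECE}_{1,h}\le\mathrm{smECE}_{K,h}\le\|\mu\|\,\mathrm{expECE}_{1,h},$$
and Theorem 15 applies. The implication (2)⇒(1) is immediate.

**(1)⇒(3).** The logit maps $(0,1)$ homeomorphically onto $\mathbb R$. By (R) and Theorem 15, there are $c,C>0$ such that
$$c\|K_1*\nu\|_1\le\|K*\nu\|_1\le C\|K_1*\nu\|_1$$
for every compactly supported finite signed measure $\nu$ on $\mathbb R$. Taking $\nu=\delta_u-\delta_0$ shows that $K$ has bounded variation, so $\mu:=K+K'$ is a finite measure.

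For real $G\in C_c^\infty(\mathbb R)$, take $\nu=(G+G')\,dt$. Then $K_1*\nu=G$ and $K*\nu=\mu*G$, so $\|\mu*G\|_1\ge c\|G\|_1$. By density this holds for all real $G\in L^1$. Since $\mu$ is real, it holds for complex $G$ with constant $c/2$. Thus $\mu\neq0$ and $\mu*L^1$ is closed, so $\mu$ is invertible by the theorem above.

**Symmetric kernels.** The total mass of the atoms, $\chi(\mu):=\sum_t\mu(\{t\})$, is multiplicative under convolution, and $\chi(\delta_0)=1$. If $K$ is symmetric and of bounded variation, its jumps cancel in pairs. Then $\chi(K+K')=0$, so $K+K'$ is not invertible. ∎
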